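# Total variation convergence of a Bayesian finite element method, with posterior error bounds uniform over interior experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical finite element prior is singular with respect to the law it approximates, and its published posterior error bounds depend on the sensors. Papandreou derives it from a more general scheme, in which an initial Gaussian prior is conditioned on Galerkin information and then averaged over the forcing. We show that this scheme can converge in total variation.

We consider $-\nabla\cdot(a\nabla u)=f$ on a convex domain in dimension $d\le3$, with smooth $a$, Matérn forcing of Sobolev index $r$, and quasi-uniform linear elements. Given an interior subdomain, we construct a mesh-independent initial prior which depends on $a$ through a local formula. The total variation error on that subdomain is $O(h^2)$ if the domain is a polytope. If the boundary is smooth it is $O(h^{r+2})$, and this rate is sharp. On average over data from the true model, the same bounds hold for the posteriors of every experiment on the subdomain, including noise-free ones. We also characterise the initial priors for which the scheme converges along all Galerkin sequences.

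## 1 Introduction

A partial differential equation (PDE) with uncertain forcing defines a probability law for its solution, and sensor data turn this law into a posterior. In practice the PDE is discretized first, and conditioning can magnify the discretization error. A mesh which is adequate for a few noisy sensors may be inadequate for many precise ones. A long-standing aim of probabilistic numerics is a solver which accounts for its own error well enough that later inference can be trusted [8, 9].

The statistical finite element method (statFEM) [2] uses the law of the finite element solution as its prior. Papandreou [1] obtains it from a general construction. One places an initial prior $\mathcal N(0,V)$ on the solution, conditions on the Galerkin equations, and averages over the forcing. The report [1] expresses the hope that the resulting law $\nu_h$ approaches the true law $\nu$, and analyses the finite-rank $V$ which gives statFEM. It ends by asking how the posterior error depends on the sensor noise, so that a budget can be divided between mesh and sensors.

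We show that the general construction can do what no finite-rank prior can: **a single mesh serves every experiment on a given interior region**. Let $d\le3$, let the domain be convex and the coefficient $a$ smooth, and let the forcing have smooth mean and covariance $(\kappa^2-\Delta)^{-r}$. Use linear elements on quasi-uniform meshes, and fix an interior subdomain $\omega$.

- **A simple prior.** Near $\omega$, take a Matérn kernel divided by $a(x)a(y)$. For linear sensors in $\omega$ with Gaussian noise, the root mean square Wasserstein error of the posterior on $\omega$ is at most $\gamma h^2$ *times the true posterior standard deviation*. The constant $\gamma$ is independent of the number of sensors, their positions and the noise, which may be zero. The total variation error on $\omega$ is $O(h^{2-d/2})$.
- **A corrected prior.** Add finitely many explicit terms built from derivatives of $a$. The total variation error on $\omega$ becomes $O(h^2)$ for a polytope and $O(h^{r+2})$ for a smooth domain.
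- **Arbitrary experiments.** The total variation bounds pass, on average over the data, to the posterior for any likelihood depending on $u|_\omega$. They also hold when $a$ is inferred, under uniform bounds on its smoothness and positivity.

These are Theorems 4.1 and 4.2. The rates $h^{2-d/2}$ and $h^{r+2}$ are sharp. We also show that the hope expressed in [1] fails for general Galerkin spaces unless $V$ is restricted, and we find the exact restriction.

Section 2 reviews earlier work and lists the standard facts we use. Section 3 treats the general framework. Section 4 constructs the priors and proves the rates, and Section 5 discusses limitations. The finite element estimates and two complementary results are proved in the Appendix.

## 2 Brief Overview of Background Material

Papandreou, Cockayne, Girolami and Duncan [3] prove $O(h^2)$ Wasserstein bounds for the statFEM prior and for linear functionals of its posterior, with the sensors fixed. They choose this distance because the exact and discrete laws are mutually singular. The bounds in [4, 5] require the mesh to be refined as the data grow. In general perturbation theory, too, the constants deteriorate as the posterior concentrates [6, 7].

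Conditioning a Gaussian prior on finitely many PDE constraints is developed in [8, 10, 11]. Replacing a finite-dimensional marginal of a reference measure while keeping its conditionals is studied abstractly in [12]. The link between equivalence of Gaussian measures and asymptotically correct prediction is due to Stein [13]; see also [14, 15]. Total variation rates are known for time discretizations of parabolic stochastic PDEs [16]. We know of no earlier total variation rate for a finite element solver of an elliptic problem with random forcing.

Our proofs use several classical ideas. The corrected prior comes from the usual parametrix recursion [22]. Lemma 6.1 is a variant of the zeros lemma of scattered data approximation [19]. The decay argument in Section 6.2 follows the cut-off arguments of Nitsche and Schatz [18] and of Målqvist and Peterseim [17].

Fix $\kappa>0$, and put $\Lambda=(\kappa^2-\Delta)^{1/2}$ on $\mathbb R^d$ and $\|v\|_\sigma=\|\Lambda^\sigma v\|_{L^2(\mathbb R^d)}$. Functions in $H^1_0(\Omega)$ are extended by zero. The bracket $\langle\cdot,\cdot\rangle$ is the $L^2$ pairing, and $W$ is the 2-Wasserstein distance for the $L^2$ norm. The symbol $\lesssim$ hides constants independent of $h$. We use four standard facts.

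**(F1)** Two Gaussian measures are either equivalent or mutually singular [20]. If $H$ is a symmetric matrix with $I+H>0$, then by [21, Theorem 1.1]
$$\tfrac1{100}\min(1,\|H\|_F)\le d_{TV}\big(\mathcal N(0,I),\mathcal N(0,I+H)\big)\le\tfrac32\|H\|_F .$$
Also $d_{TV}(\mathcal N(0,I),\mathcal N(m,I))\le|m|/2$.

**(F2)** Let $\Psi^m$ denote the pseudodifferential operators with symbols in $S^m_{1,0}$ on $\mathbb R^d$. They map $H^\sigma$ to $H^{\sigma-m}$ and are closed under adjoints. Orders add under composition, and a commutator has order one less than the product. An operator placed between cut-offs with separated supports lies in $\Psi^{-\infty}$ [22, §18.1].

**(F3)** For distributions supported in a fixed ball, or on a bounded Lipschitz domain, the embedding $H^\sigma\to H^{\sigma-m}$, $m\ge0$, has singular values $O(k^{-m/d})$.

**(F4)** On a bounded Lipschitz domain $U$ we have $[L^2(U),H^1_0(U)]_\theta=H^\theta(U)$ for $0<\theta<1/2$ [24].

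## 3 General Framework

### 3.1 Prior from the true solution

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $a$ be bounded above and below by positive constants. Consider
$$\mathcal Lu:=-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1}$$
and write $\tilde a(u,\psi)=\int_\Omega a\nabla u\cdot\nabla\psi$. The forcing is Gaussian, with mean $\bar f$ and covariance form $K$, both continuous on $H^1_0(\Omega)$. We suppose that $u=\mathcal L^{-1}f$ has a law $\nu$ on $L^2(\Omega)$.

### 3.2 Prior from an approximation

**Assumption 1** The initial prior $\mu=\mathcal N(0,V)$ is a Gaussian measure on $L^2(\Omega)$ whose Cameron–Martin space $(H_V,\|\cdot\|_V)$ lies in $H^1_0(\Omega)$. The form $K$, and the form $G$ defined by
$$G(\psi,\psi)^{1/2}=\sup\{\tilde a(u,\psi):\|u\|_V\le1\},$$
are positive definite on $H^1_0(\Omega)$.

The first requirement is weaker than the condition in [1] that samples lie in $H^1_0(\Omega)$. Formally $G=\mathcal LV\mathcal L^*$. We write $\|\cdot\|_K$ and $\|\cdot\|_G$ for the two norms, and $D=G-K$.

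For $\psi=\mathcal L^{-1}\eta$ with $\eta\in L^2(\Omega)$, put $X_\psi(u)=\langle u,\eta\rangle$. By continuity in $L^2(\mu+\nu)$ this defines $X_\psi$ for every $\psi\in H^1_0(\Omega)$. It is the measurable version of $\tilde a(u,\psi)$. Under $\nu$ it has mean $\langle\bar f,\psi\rangle$ and covariance $K$. Under $\mu$ it is centred with covariance $G$.

Let $\mathcal F_h\subset H^1_0(\Omega)$ have basis $\phi_1,\dots,\phi_J$, and let $F=(X_{\phi_j})_{j\le J}$ be the Galerkin information. The approximate prior $\nu_h$ is obtained by drawing $F$ from its true law and then drawing $u$ from $\mu(\cdot\mid F)$. This is the Gaussian measure $\mathcal N(Q\bar F,\Sigma+QK_{\mathcal I}Q^*)$ of [1, Proposition 3.1], where $QF$ is the conditional mean under $\mu$. It is equivalent to $\mu$, with density the likelihood ratio of the two laws of $F$.

Let $P$ be the $G$-orthogonal projection onto $\mathcal F_h$. Then $X_{P\psi}$ is a function of $F$, while $X_{\psi-P\psi}$ is independent of $F$ under $\mu$. Hence, under $\nu_h$,
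$$\mathbb E_hX_\psi=\langle\bar f,P\psi\rangle,\qquad \operatorname{Cov}_h(X_\psi,X_{\psi'})=K(P\psi,P\psi')+G(\psi-P\psi,\psi'-P\psi'). \tag{2}$$

### 3.3 Convergence of the approximate prior

A *Galerkin sequence* is an increasing sequence of finite-dimensional spaces $\mathcal F_n\subset H^1_0(\Omega)$ with dense union. We write $\nu_n$ and $P_n$ for the corresponding priors and projections.

**Theorem 3.1.** Let Assumption 1 hold.

(a) $W(\nu,\nu_n)\to0$ for every Galerkin sequence if and only if there is a $\beta$ with
$$\|\psi\|_K^2+\langle\bar f,\psi\rangle^2\le\beta^2\|\psi\|_G^2\qquad\text{for all }\psi\in H^1_0(\Omega). \tag{3}$$
If (3) fails, then $\sup_nW(\nu,\nu_n)=\infty$ for some Galerkin sequence.

(b) If $\mu$ and $\nu$ are equivalent, then $d_{TV}(\nu,\nu_n)\to0$ for every Galerkin sequence. Otherwise $d_{TV}(\nu,\nu_n)=1$ for all $n$.

**Proof:** (a) Take independent $u\sim\nu$ and $u'\sim\mu$. Then $u_n=u'+Q(F(u)-F(u'))$ has law $\nu_n$, and
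$$\langle u-u_n,\eta\rangle=X_e(u)-X_e(u'),\qquad e=(I-P_n)\mathcal L^{-1}\eta.$$
If (3) holds, summing over an orthonormal basis $(\eta_k)$ of $L^2(\Omega)$ gives
$$W^2(\nu,\nu_n)\le(1+\beta^2)\sum_k\|(I-P_n)\mathcal L^{-1}\eta_k\|_G^2 .$$
Each term tends to zero and is bounded by the summable sequence $\langle V\eta_k,\eta_k\rangle$. So the sum tends to zero.

Suppose that (3) fails, and write $|\psi|^2$ for its left side. Then (3) also fails on the $G$-orthogonal complement of any finite-dimensional space. Given a finite-dimensional space $\mathcal F$ with projection $P$, choose $\psi=\mathcal L^{-1}\eta\notin\mathcal F$ with $\|\eta\|_{L^2}=1$. Write $\psi-P\psi=cx$ with $c>0$ and $\|x\|_G=1$. Choose $y$ which is $G$-orthogonal to $\mathcal F$ and to $x$, with $\|y\|_G=1$ and $|y|$ large. The projection of $\psi$ onto $\mathcal F+\operatorname{span}\{x+y\}$ is $P\psi+\frac c2(x+y)$. By (2), the second moment of the corresponding prior can be made arbitrarily large. Alternating this step with the addition of elements of a dense sequence gives the required Galerkin sequence.

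(b) If $\nu\sim\mu$, then $d\nu_n/d\mu$ is the conditional expectation of $d\nu/d\mu$ given $\{X_\psi:\psi\in\mathcal F_n\}$. These $\sigma$-algebras increase to the Borel $\sigma$-algebra, up to null sets, so the densities converge in $L^1(\mu)$. Otherwise $\nu\perp\mu$ by (F1), and $\nu_n\sim\mu$. ■

Theorem 3.1 gives no rate, and part (b) requires $V$ to be correct up to the boundary. The next lemma is both quantitative and local.

Let $\omega\subseteq\Omega$ be open, and let $\nu^\omega,\nu_h^\omega$ be the laws of $u|_\omega$. Put $\mathcal M=\mathcal L^{-1}C_c^\infty(\omega)$. The *relative error* $\delta_h$ is the least $\delta$ such that
$$|\mathbb E_hX_\psi-\mathbb EX_\psi|\le\delta\|\psi\|_K,\qquad|\operatorname{Var}_hX_\psi-\operatorname{Var}X_\psi|\le\delta\|\psi\|_K^2\qquad(\psi\in\mathcal M). \tag{4}$$
For a seminorm $p$ on $\mathcal M$, let $|p|_\infty=\sup p(\psi)/\|\psi\|_K$. Let $|p|_2$ be the supremum of $(\sum_ip(\psi_i)^2)^{1/2}$ over finite $K$-orthonormal families in $\mathcal M$. If $p(\psi)=\|T\psi\|$ for an operator $T$ into a Hilbert space, these are the operator and Hilbert–Schmidt norms of $T$.

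**Lemma 3.1.** Suppose that (3) holds and that $\|\psi\|_G\le\beta\|\psi\|_K$ on $\mathcal M$. Let $p$ be a seminorm on $\mathcal M$ such that for each $\psi\in\mathcal M$ there is an $e\in\psi+\mathcal F_h$ with
$$|D(e,y)|\le p(\psi)\|y\|_G,\qquad|G(e,v)|\le p(\psi)\|v\|_G,\qquad|\langle\bar f,e\rangle|\le p(\psi) \tag{5}$$
for all $y\in H^1_0(\Omega)$ and $v\in\mathcal F_h$. Then, with $c$ depending only on $\beta$,
$$\delta_h\le c|p|_\infty,\qquad d_{TV}(\nu^\omega,\nu_h^\omega)\le c|p|_2 .$$

**Proof:** We have $\psi-P\psi=e-Pe$, and taking $v=Pe$ in (5) gives $\|Pe\|_G\le p(\psi)$. By (3), $|D(x,y)|\le(1+\beta^2)\|x\|_G\|y\|_G$. Hence
$$|D(\psi-P\psi,y)|\le(2+\beta^2)p(\psi)\|y\|_G,\qquad|\langle\bar f,\psi-P\psi\rangle|\le(1+\beta)p(\psi).$$
By (2), the second inequality bounds the error in the mean. The error in the covariance is
$$D(\psi,\psi')-D(P\psi,P\psi')=D(\psi-P\psi,\psi')+D(P\psi,\psi'-P\psi').$$
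For fixed $\psi$, the first term on the right is a functional of $\psi'\in(\mathcal M,K)$ of norm at most $\beta(2+\beta^2)p(\psi)$. The second term satisfies the same bound with the roles exchanged. This bounds $\delta_h$.

It also shows that, in any finite $K$-orthonormal family, the covariance error has Frobenius norm at most $2\beta(2+\beta^2)|p|_2$. Now apply (F1) and take the supremum over such families. The corresponding cylinder sets form an algebra which generates the Borel $\sigma$-algebra of $L^2(\omega)$. ■

### 3.4 Incorporating Observational Data

An *experiment* is any Markov kernel from the unknown to data $\mathbf v$, both in standard Borel spaces. This includes nonlinear sensors, non-Gaussian noise, exact observations and adaptively placed sensors.

A *linear experiment on $\omega$* has the form $\mathbf v=Su+\boldsymbol\xi$. Here $S$ is a finite list of mean-square limits of functionals $\langle u,\eta\rangle$ with $\eta\in C_c^\infty(\omega)$, and $\boldsymbol\xi$ is independent Gaussian noise, possibly zero. In Section 4, point values in $\omega$ are such limits.

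**Proposition 3.1.** Expectations below are over data generated from the true prior.

(a) For a true prior $\pi$, another prior $\pi'$ and any experiment,
$$\mathbb E\,d_{TV}\big(\pi(\cdot|\mathbf v),\pi'(\cdot|\mathbf v)\big)\le2d_{TV}(\pi,\pi').$$

(b) Suppose that $\delta_h\le1/2$. For any linear experiment on $\omega$, with true posterior covariance $\Sigma_{u|\mathbf v}$ on $L^2(\omega)$,
$$\mathbb E\,W^2\big(\nu^\omega(\cdot|\mathbf v),\nu_h^\omega(\cdot|\mathbf v)\big)\le17\,\delta_h^2\operatorname{tr}\Sigma_{u|\mathbf v}.$$

**Proof:** (a) The left side is the distance between the true joint law and the law which combines the true data marginal with $\pi'(\cdot|\mathbf v)$. Each is within $d_{TV}(\pi,\pi')$ of the joint law under $\pi'$.

(b) Write $\delta=\delta_h$. The bounds (4) extend to linear combinations of observables and noise, with $\|\psi\|_K$ replaced by the true standard deviation. By the symmetry of the covariance error, covariances differ by at most $\delta$ times the product of the standard deviations.

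Let $X=\langle u,\eta\rangle$ with $\eta\in L^2(\omega)$. Since $\operatorname{Var}(X|\mathbf v)=\min_c\operatorname{Var}(X-c\cdot\mathbf v)$, the approximate posterior covariance equals $\Sigma_{u|\mathbf v}^{1/2}(I+H)\Sigma_{u|\mathbf v}^{1/2}$ with $\|H\|\le\delta$. Apply $\Sigma_{u|\mathbf v}^{1/2}$ and $\Sigma_{u|\mathbf v}^{1/2}(I+H)^{1/2}$ to the same white noise. This couples the centred posteriors with squared cost at most $\delta^2\operatorname{tr}\Sigma_{u|\mathbf v}$.

For the means, let $Z=X-c\cdot\mathbf v$ be uncorrelated with $\mathbf v$ under $\nu$, with variance $\sigma^2$. Write $\mathbb E_h[Z|\mathbf v]=\mathbb E_hZ+b\cdot(\mathbf v-\mathbb E_h\mathbf v)$ and $\tau^2=\operatorname{Var}(b\cdot\mathbf v)$. Then
$$(1-\delta)\tau^2\le\operatorname{Var}_h(b\cdot\mathbf v)=\operatorname{Cov}_h(Z,b\cdot\mathbf v)\le\delta\sigma\tau .$$
The two posterior means of $X$ differ by $\mathbb E_h[Z|\mathbf v]-\mathbb EZ$, whose root mean square is at most $\delta\sigma+(1+\delta)\tau\le4\delta\sigma$. Summing the squares over an orthonormal basis of $L^2(\omega)$ completes the proof. ■

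## 4 Total Variation Convergence for the Elliptic Boundary Value Problem

**Assumption 2** We have $d\le3$, and $\Omega$ is bounded and convex, and either a polytope or smooth. The coefficient $a$ is smooth on $\mathbb R^d$, bounded together with all its derivatives, and $a\ge a_{\min}>0$. The forcing has mean $\bar f\in C_c^\infty(\mathbb R^d)$ and covariance $K(\psi,\psi)=\|\psi\|_{-r}^2$ for a real $r\ge0$.

For $r>d/2$ this is the Matérn covariance of smoothness $r-d/2$, and $r=0$ is white noise. Put $s=r+2$.

Fix $t\in[0,r]$ such that the inverse Dirichlet Laplacian maps $H^t(\Omega)$ boundedly into $H^{t+2}(\Omega)$. We may always take $t=0$ [23, Theorem 3.2.1.2], and we may take $t=r$ if $\Omega$ is smooth. Interpolation and bootstrapping in $-\Delta u=(f+\nabla a\cdot\nabla u)/a$ give the same property for $\mathcal L^{-1}$, at every order in $[0,t]$.

**Assumption 3** The space $\mathcal F_h$ consists of the continuous piecewise linear functions on a shape-regular, quasi-uniform triangulation of a polytope $\Omega_h\subseteq\Omega$ which vanish outside $\Omega_h$. The set $\Omega\setminus\Omega_h$ lies within $O(h)$ of $\partial\Omega$, and
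$$\inf_{v\in\mathcal F_h}\|\psi-v\|_0\lesssim h^2\|\psi\|_{H^2(\Omega)}\qquad\text{for }\psi\in H^2(\Omega)\cap H^1_0(\Omega). \tag{6}$$

These properties are standard [25] when $\Omega_h=\Omega$, and for smooth $\Omega$ with the boundary vertices on $\partial\Omega$. From now on $\omega$ is a nonempty open set with $\bar\omega\subset\Omega$.

### 4.1 The initial prior

Let $M\ge2$ be an integer. A real symmetric operator $C\in\Psi^{-2s}$ is a *local covariance of order $M$* if
$$\langle C\varphi,\varphi\rangle\gtrsim\|\varphi\|_{-s}^2,\qquad\mathcal LC\mathcal L-\Lambda^{-2r}\in\Psi^{-2r-M}. \tag{7}$$

**Proposition 4.1.** (a) The *simple* covariance $C=a^{-1}\Lambda^{-2s}a^{-1}$ has order 2.

(b) Let $E_0=0$ and $E_{m+1}=E_m+a^{-1}(I-\mathcal LE_m)\Lambda^{-2}$. The *corrected* covariance
$$C=E_M\Lambda^{-2r}E_M^*+\Lambda^{-2s-M}$$
has order $M$. Its kernel is a finite sum of terms $c(x)c'(y)\,\partial^\alpha k(x-y)$. Here $k$ is a Matérn kernel, and $c,c'$ are polynomials in $1/a$ and the derivatives of $a$.

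**Proof:** We have $\mathcal La^{-1}=\Lambda^2+B$, where $Bw=\nabla\cdot(w\nabla\log a)-\kappa^2w$. Although $B$ has order one, $B+B^*$ has order zero.

(a) The lower bound is clear. Moreover
$$\mathcal LC\mathcal L-\Lambda^{-2r}=(B+B^*)\Lambda^{-2r-2}+[\Lambda^{-2r-2},B^*]+B\Lambda^{-2s}B^*,$$
and each term has order $-2r-2$.

(b) Put $R_m=I-\mathcal LE_m$. Then $R_0=I$ and
$$R_{m+1}=-\big([\Lambda^2,R_m]+BR_m\big)\Lambda^{-2}.$$
By induction and Leibniz's rule, $R_m$ is a finite sum of terms $c(x)\partial^\alpha\Lambda^{-2j}$ with $|\alpha|-2j\le-m$. This gives the form of the kernel and the second part of (7).

Since $E_M-a^{-1}\Lambda^{-2}\in\Psi^{-3}$, we have $\|\varphi\|_{-s}\lesssim\|E_M^*\varphi\|_{-r}+\|\varphi\|_{-s-1}$. Interpolating the last norm between the orders $-s$ and $-s-M/2$ gives the lower bound. ■

Choose $\chi_*\in C_c^\infty(\Omega)$ equal to one on an open set $\omega_*\supset\bar\omega$. Our initial prior is the law of
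$$\chi_*w+(1-\chi_*)w_\partial . \tag{8}$$
Here $w\sim\mathcal N(0,C)$, and $w_\partial$ is any independent centred Gaussian field with Cameron–Martin space $H^{t+2}(\Omega)\cap H^1_0(\Omega)$.

For example, $w_\partial$ may be the Matérn field with covariance $\Lambda^{-2t-4}$ conditioned to vanish on $\partial\Omega$, or a standard Gaussian series in a Riesz basis of that space. It need not involve $a$. Thus the prior does not depend on the mesh and does not use $\mathcal L^{-1}$.

### 4.2 Upper bound on the distance between the two priors

**Theorem 4.1.** Let Assumptions 2 and 3 hold. Let the initial prior be (8), with a local covariance of order $M\ne s+d/2$. Then there is a $\gamma$ such that, for all sufficiently small $h$,
$$d_{TV}(\nu^\omega,\nu_h^\omega)\le\gamma h^{\alpha},\qquad\delta_h\le\gamma h^{\alpha'}, \tag{9}$$
where $\alpha=\min(t+2,M-d/2)$ and $\alpha'=\min(t+2,M)$.

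In particular, the simple covariance gives $\alpha=2-d/2$ and $\alpha'=2$. A corrected covariance with $M>s+d/2$ gives $\alpha=\alpha'=t+2$.

The difficulty is that $G$ may differ substantially from $K$ near $\partial\Omega$, at all frequencies, and conditioning could carry this error into $\omega$. The following estimates, proved in the Appendix, control this effect.

**Proposition 4.2.** Let $\chi_0,\chi\in C_c^\infty(\Omega)$, with $\chi=1$ near $\operatorname{supp}\chi_0$. For every sufficiently small $\rho>0$ there is a Fourier multiplier $A$ with positive even symbol which enlarges supports by at most $\rho$, satisfies $A^{-1}-\Lambda^{-2r}\in\Psi^{-\infty}$, and has the following property.

Put $K_A(x,y)=\langle A^{-1}x,y\rangle$. For $\psi\in H^1_0(\Omega)$, let $e(\psi)$ be $\psi$ minus its $K_A$-orthogonal projection onto $\mathcal F_h$. Then, for small $h$,
$$\|\chi e(\psi)\|_{-r-m}\lesssim h^m\|\psi\|_{-r}\qquad(0\le m\le s), \tag{10}$$
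$$\|e(\psi)\|_{-t}\lesssim h^{t+2}\|\psi\|_{H^2(\Omega)}\qquad(\psi\in H^2(\Omega)), \tag{11}$$
$$\|(1-\chi)e(\chi_0\psi)\|_0\lesssim h^{s+2}\|\psi\|_{-r}. \tag{12}$$

**Proof of Theorem 4.1:** Choose $\chi_0,\chi\in C_c^\infty(\omega_*)$, with $\chi_0=1$ near $\bar\omega$ and $\chi=1$ near $\operatorname{supp}\chi_0$. We verify the hypotheses of Lemma 3.1.

*Step 1: comparison of norms.* We claim that
$$\|y\|_{-r}\lesssim\|y\|_G\lesssim\|y\|_{-t}\qquad(y\in H^1_0(\Omega)). \tag{13}$$
The Cameron–Martin space of (8) is
$$H_V=\chi_*H^s(\mathbb R^d)+(1-\chi_*)\big(H^{t+2}(\Omega)\cap H^1_0(\Omega)\big),$$
with norm equivalent to the infimum over such decompositions. It embeds in $H^{t+2}(\Omega)\cap H^1_0(\Omega)$. Hence $\tilde a(u,y)=\langle\mathcal Lu,y\rangle\lesssim\|u\|_V\|y\|_{-t}$, which is the upper bound.

For the lower bound, let $g\in H^r(\mathbb R^d)$ and $u=\mathcal L^{-1}(g|_\Omega)$. Take $\tilde\chi\in C_c^\infty(\Omega)$ equal to one on $\operatorname{supp}\chi_*$. Global and interior regularity give $\|u\|_{H^{t+2}(\Omega)}+\|\tilde\chi u\|_s\lesssim\|g\|_r$. Since $u=\chi_*(\tilde\chi u)+(1-\chi_*)u$, we obtain $\|u\|_V\lesssim\|g\|_r$. Therefore $\langle g,y\rangle=\tilde a(u,y)\lesssim\|g\|_r\|y\|_G$.

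This proves (13), and with it (3). Both $\mu$ and $\nu$ live on $L^2(\Omega)$ by (F3), because $d\le3$. So Assumption 1 holds.

*Step 2: the error of the initial prior.* Define
$$[x]=\|\chi x\|_{-r-M}+\|(1-\chi)x\|_{-t}.$$
We claim that, for $x,y\in H^1_0(\Omega)$,
$$|(G-K)(x,y)|+|(G-K_A)(x,y)|\lesssim[x]\,\|y\|_G . \tag{14}$$
The function $\chi x$ is supported where $\chi_*=1$, so $w_\partial$ does not contribute to $G(\chi x,y)$. Thus
$$G(\chi x,y)=\langle\mathcal L\chi_*C\mathcal L(\chi x),y\rangle. \tag{15}$$
By (F2), removing $\chi_*$ changes the operator acting on $\chi x$ by a smoothing operator. So (7) gives $|(G-K)(\chi x,y)|\lesssim\|\chi x\|_{-r-M}\|y\|_{-r}$, and the same holds with $K_A$ in place of $K$. For $(1-\chi)x$ we bound each form separately by the Cauchy–Schwarz inequality. Together with (13), this proves (14).

Now $K_A(e(\psi),v)=0$ for $v\in\mathcal F_h$, and $|\langle\bar f,x\rangle|\lesssim[x]$ because $\bar f$ is smooth. Hence (5) holds with $e=e(\psi)$ and $p(\psi)$ a constant multiple of $[e(\psi)]$.

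*Step 3: splitting the test functions.* Let $\psi=\mathcal L^{-1}\eta\in\mathcal M$, and put $\psi_0=\chi_0\psi$ and $\psi_1=\psi-\psi_0$. We claim that
$$\|\eta\|_{-s}\lesssim\|\psi\|_K,\qquad\|\psi_1\|_{H^2(\Omega)}\lesssim\|\eta\|_{-s-2}. \tag{16}$$
The first bound follows from $\eta=\chi_0\mathcal L\psi$.

For the second, let $U$ be a neighbourhood of $\operatorname{supp}\nabla\chi_0$ with closure in $\Omega\setminus\bar\omega$. We have $\mathcal L\psi_1=-[\mathcal L,\chi_0]\psi$ in $\Omega$, and $\mathcal L\psi=0$ in $U$. So $H^2$ regularity and Caccioppoli's inequality give $\|\psi_1\|_{H^2(\Omega)}\lesssim\|\psi\|_{L^2(U)}$. For $g\in L^2(U)$, the function $\mathcal L^{-1}g$ solves the homogeneous equation near $\bar\omega$. Interior regularity then gives
$$|\langle\psi,g\rangle|=|\langle\eta,\mathcal L^{-1}g\rangle|\lesssim\|\eta\|_{-s-2}\|g\|_{L^2(U)},$$
which proves (16).

By (15), $\|\psi_0\|_G\lesssim\|\psi\|_K$. By (13) and (16), $\|\psi_1\|_G\lesssim\|\psi\|_K$. So $\|\psi\|_G\lesssim\|\psi\|_K$ on $\mathcal M$, and Lemma 3.1 applies.

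*Step 4: the norms of $p$.* We have $p\lesssim p_1+p_2+p_3$, where
$$p_1(\psi)=\|\chi e(\psi)\|_{-r-M},\qquad p_2(\psi)=\|e(\psi_1)\|_{-t},\qquad p_3(\psi)=\|(1-\chi)e(\psi_0)\|_0 .$$

By (10) and (F3), the $k$th singular value of the operator defining $p_1$ is $O(h^mk^{-(M-m)/d})$ for each $0\le m\le\min(M,s)$. Use $m=\min(M,s)$ for $k\le h^{-d}$, and $m=0$ for larger $k$. Since $M>d/2$ and $M\ne s+d/2$, summing the squares gives
$$|p_1|_\infty\lesssim h^{\min(M,s)},\qquad|p_1|_2\lesssim h^{\min(M-d/2,\,s)}.$$

By (11) and (16), $p_2(\psi)\lesssim h^{t+2}\|\eta\|_{-s-2}$. The map $\psi\mapsto\eta\in H^{-s-2}$ is Hilbert–Schmidt by (16) and (F3). Hence $|p_2|_2\lesssim h^{t+2}$.

Finally, $(1-\chi)\psi_0=0$, so the operator defining $p_3$ has rank at most $J\lesssim h^{-d}$. By (12), $|p_3|_2\lesssim h^{s+2-d/2}\lesssim h^s$.

Since $|\cdot|_\infty\le|\cdot|_2$ and $t+2\le s$, Lemma 3.1 gives (9). ■

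**Remark.** The dependence of the prior on $a$ is necessary. By Theorem 4.1 and (F1), $\nu^\omega$ is equivalent to the centred Gaussian law on $\omega$ with covariance $a^{-1}\Lambda^{-2s}a^{-1}$. Suppose that an initial prior has covariance $\sigma\Lambda^{-2s'}\sigma$ on $\omega$, with $\sigma$ smooth and positive. For nonzero $\varphi\in C_c^\infty(\omega)$, it gives $\langle u,\varphi\cos(kx_1)\rangle$ a variance asymptotic to $\frac12k^{-2s'}\int\sigma^2\varphi^2$. By the Feldman–Hájek theorem [20], equivalence forces the ratio of the two variances to tend to one. So unless $s'=s$ and $\sigma=1/a$ on $\omega$, we have $d_{TV}(\nu^\omega,\nu_h^\omega)=1$ on every mesh. ♦

### 4.3 Upper bound on the distance between the two posteriors

**Theorem 4.2.** Under the hypotheses of Theorem 4.1 there are $\gamma,h_0>0$, independent of the experiment, such that the following hold for $h\le h_0$. Expectations are over data from the true model.

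(a) For every experiment depending on $u|_\omega$,
$$\mathbb E\,d_{TV}\big(\nu^\omega(\cdot|\mathbf v),\nu_h^\omega(\cdot|\mathbf v)\big)\le\gamma h^\alpha .$$

(b) For every linear experiment on $\omega$,
$$\Big(\mathbb E\,W^2\big(\nu^\omega(\cdot|\mathbf v),\nu_h^\omega(\cdot|\mathbf v)\big)\Big)^{1/2}\le\gamma h^{\alpha'}\big(\operatorname{tr}\Sigma_{u|\mathbf v}\big)^{1/2}.$$

(c) Let $a$ be random and independent of $f$. Suppose that it satisfies Assumption 2 with deterministic bounds on $1/a_{\min}$ and on $\|a\|_{C^k(\mathbb R^d)}$, for a sufficiently large $k=k(d,r,M)$. Given $a$, use a covariance from Proposition 4.1, keeping $\chi_*$ and $w_\partial$ fixed. Then the bound in (a) holds for the joint posteriors of $(a,u|_\omega)$, for every experiment depending on this pair.

**Proof:** Parts (a) and (b) follow from Theorem 4.1 and Proposition 3.1.

For (c), the proof of Theorem 4.1 uses $a$ only through finitely many elliptic and pseudodifferential estimates. Their constants are controlled by $1/a_{\min}$ and finitely many derivatives of $a$, so (9) is uniform in $a$. The two joint priors have the same $a$-marginal, so their distance is the average of the conditional distances. Now apply Proposition 3.1(a). ■

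**Remark.** For this scheme, part (b) answers the question in [1] about the sensor noise. The noise enters the bound only through the true posterior variance, so more or better sensors make the bound smaller. The mesh needed for a given relative accuracy can be chosen before the sensors are. ♦

### 4.4 Sharpness, and convergence up to the boundary

Both of the following results are proved in the Appendix.

**Proposition 4.3.** In the setting of Theorem 4.1:

(a) If $t=r$, there is a smooth $\bar f$ for which $d_{TV}(\nu^\omega,\nu_h^\omega)\gtrsim h^{r+2}$.

(b) If $a\equiv1$, $\bar f=0$ and the covariance is the simple one, then $d_{TV}(\nu^\omega,\nu_h^\omega)\gtrsim h^{2-d/2}$.

If the Dirichlet Green's function of the Laplacian is available, the restriction to an interior region can be dropped.

**Proposition 4.4.** Let Assumptions 2 and 3 hold with $t=r$. Put $\mathcal L_0u=-\sqrt a\,\Delta(\sqrt a\,u)$, with Dirichlet conditions, and let the initial prior be the law of $\mathcal L_0^{-1}(f-\bar f)$. Then $d_{TV}(\nu,\nu_h)\to0$ on the whole of $\Omega$. If $r=0$ and $\bar f=0$ on $\partial\Omega$, the rate is $O(h^{2-d/2})$.

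## 5 Conclusions and Open Questions

The finite-rank choice of $V$ in [1] discards the unresolved part of the solution, so statFEM stays at total variation distance one from the true law. We have shown that a local model for that part is enough, because conditioning on the Galerkin equations corrects the remaining global error. On an interior region the result is close to the true law in total variation, and hence gives nearly the same inference for every experiment there, on average over the data.

Our rates need a smooth coefficient and Matérn forcing, and Theorem 4.1 needs quasi-uniform meshes. We do not treat merely bounded coefficients or squared exponential covariances. Up to the boundary we obtain a rate only for white noise.

We have also assumed exact evaluation of the Gram matrix $G(\phi_i,\phi_j)$, which is dense. The number of Galerkin equations is independent of the data, but we have not bounded the arithmetic cost. Compressing this matrix without losing (9), and treating time-dependent equations, are natural next problems.

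## References

[1] Y. Papandreou. *Bayesian formulations of PDE-based models, with an aim towards physics-informed machine learning.* Early Stage Assessment, Imperial College London.

[2] M. Girolami, E. Febrianto, G. Yin and F. Cirak. The statistical finite element method (statFEM) for coherent synthesis of observation data and model predictions. *Comput. Methods Appl. Mech. Engrg.* 375, 2021.

[3] Y. Papandreou, J. Cockayne, M. Girolami and A. B. Duncan. Theoretical guarantees for the statistical finite element method. arXiv:2111.07691.

[4] T. Karvonen, F. Cirak and M. Girolami. Error analysis for a statistical finite element method. arXiv:2201.07543.

[5] D. Sanz-Alonso and R. Yang. Finite element representations of Gaussian processes: balancing numerical and statistical accuracy. arXiv:2109.02777.

[6] B. Sprungk. On the local Lipschitz stability of Bayesian inverse problems. arXiv:1906.07120.

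[7] N. Cvetković and H. C. Lie. Upper and lower bounds for local Lipschitz stability of Bayesian posteriors. arXiv:2505.23541.

[8] J. Cockayne, C. Oates, T. Sullivan and M. Girolami. Probabilistic numerical methods for partial differential equations and Bayesian inverse problems. arXiv:1605.07811.

[9] P. R. Conrad, M. Girolami, S. Särkkä, A. Stuart and K. Zygalakis. Statistical analysis of differential equations: introducing probability measures on numerical solutions. *Stat. Comput.* 27, 2017.

[10] H. Owhadi. Bayesian numerical homogenization. *Multiscale Model. Simul.* 13, 2015.

[11] A. Poot, P. Kerfriden, I. Rocha and F. van der Meer. A Bayesian approach to modeling finite element discretization error. arXiv:2306.05993.

[12] R. Baptista, B. Hosseini and A. W. Hsu. Approximating measures on function spaces: transport and truncation. arXiv:2609.17802.

[13] M. L. Stein. *Interpolation of Spatial Data.* Springer, 1999.

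[14] K. Kirchner and D. Bolin. Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces. *Ann. Statist.* 50, 2022.

[15] D. Bolin and K. Kirchner. Equivalence of measures and asymptotically optimal linear prediction for Gaussian random fields with fractional-order covariance operators. *Bernoulli* 29, 2023.

[16] C.-E. Bréhier. Total variation error bounds for the accelerated exponential Euler scheme approximation of parabolic semilinear SPDEs. *SIAM J. Numer. Anal.* 62, 2024.

[17] A. Målqvist and D. Peterseim. Localization of elliptic multiscale problems. *Math. Comp.* 83, 2014.

[18] J. A. Nitsche and A. H. Schatz. Interior estimates for Ritz–Galerkin methods. *Math. Comp.* 28, 1974.

[19] F. J. Narcowich, J. D. Ward and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74, 2005.

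[20] V. I. Bogachev. *Gaussian Measures.* AMS, 1998.

[21] L. Devroye, A. Mehrabian and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

[22] L. Hörmander. *The Analysis of Linear Partial Differential Operators III.* Springer, 1985.

[23] P. Grisvard. *Elliptic Problems in Nonsmooth Domains.* Pitman, 1985.

[24] W. McLean. *Strongly Elliptic Systems and Boundary Integral Equations.* Cambridge University Press, 2000.

[25] S. C. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods.* Springer, 2008.

## 6 Appendix

### 6.1 Two finite element lemmas

**Lemma 6.1.** Let $U\subseteq\Omega$ be a fixed Lipschitz open set, and let $\chi'\in C_c^\infty(U)$. If $g\in H^r(\mathbb R^d)$ is $L^2$-orthogonal to $\mathcal F_h$, then for small $h$ and $0\le m\le s$,
$$\|g\|_{L^2(U)}\lesssim h^r\|g\|_{H^r(U)},\qquad\|\chi'g\|_{r-m}\lesssim h^m\|g\|_{H^r(U)}.$$

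**Proof:** The first bound is trivial for $r=0$, so let $r>0$. Let $\Pi$ be the $L^2(U)$-projection onto the functions in $\mathcal F_h$ supported in $\bar U$.

For $w\in H^1_0(U)$ we have $\|w-\Pi w\|_{L^2(U)}\lesssim h\|w\|_{H^1(U)}$. To see this, take a Clément interpolant and delete the basis functions within $O(h)$ of $\partial U$. Friedrichs' inequality on that strip bounds the change.

Put $\theta=\min(r,1/4)$. Since $\Pi g=0$, (F4) and the interpolation inequality give
$$\|g\|_{L^2(U)}\lesssim h^\theta\|g\|_{H^\theta(U)}\lesssim h^\theta\|g\|_{L^2(U)}^{1-\theta/r}\|g\|_{H^r(U)}^{\theta/r}.$$
This is the first bound.

Now let $r\ge0$ and $w\in H^2(\mathbb R^d)$. For small $h$, the nodal interpolant of $\chi'w$ lies in $\mathcal F_h$ and is supported in $U$. Subtracting it gives $|\langle\chi'g,w\rangle|\lesssim h^2\|g\|_{L^2(U)}\|w\|_2$. This proves the second bound for $m=s$. The case $m=0$ is clear, and the other cases follow by interpolation. ■

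For each element $T$, let $\beta_T\ge0$ be the affine image of a fixed nonzero smooth bump supported inside the reference simplex.

**Lemma 6.2.** If $O$ is a union of elements, $v$ is piecewise linear on $O$, and $w\in L^2(\mathbb R^d)$, then
$$\|v\|_{L^2(O)}\lesssim\|v-w\|_{L^2(O)}+h^{-r}\|w\|_{-r}.$$

**Proof:** Put $b=\sum_{T\subseteq O}\beta_Tv$. Scaling gives $\|v\|_{L^2(O)}^2\lesssim\langle v,b\rangle$. It also gives $\|b\|_\sigma\lesssim h^{-\sigma}\|v\|_{L^2(O)}$ for integers $\sigma\ge0$, and hence for all $\sigma\ge0$. Now write $\langle v,b\rangle=\langle v-w,b\rangle+\langle w,b\rangle$. ■

### 6.2 Proof of Proposition 4.2

*Construction of $A$.* Away from the origin, the convolution kernel of $\Lambda^r$ is smooth and decays rapidly, together with its derivatives. Multiply it by an even cut-off which equals one near the origin and is supported in the ball of radius $\rho/2$. The Fourier transform $m(\xi)$ of the product is real and even, and differs from $(\kappa^2+|\xi|^2)^{r/2}$ by a Schwartz function.

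Choose a real smooth bump $\vartheta$ supported in the same ball, so concentrated that $\hat\vartheta\ne0$ on the compact set $\{m=0\}$. Let $A$ have symbol $m^2+|\hat\vartheta|^2$. This symbol is positive and differs from that of $\Lambda^{2r}$ by a Schwartz function, and $A$ enlarges supports by at most $\rho$.

For $e=e(\psi)$, put $g=A^{-1}e$. Then $g$ is $L^2$-orthogonal to $\mathcal F_h$, and $\|g\|_r\asymp\|e\|_{-r}\lesssim\|\psi\|_{-r}$.

*Proof of (10).* Take $\chi'\in C_c^\infty(\Omega)$ equal to one near $\operatorname{supp}\chi$. For small $\rho$ we have $\chi e=\chi A(\chi'g)$. Hence $\|\chi e\|_{-r-m}\lesssim\|\chi'g\|_{r-m}$, and Lemma 6.1 applies with $U=\Omega$.

*Proof of (11).* Let $v_0\in\mathcal F_h$ attain the infimum in (6). By Lemma 6.1,
$$\|e\|_{-r}^2\lesssim\langle e,g\rangle=\langle\psi-v_0,g\rangle\lesssim h^{r+2}\|\psi\|_{H^2(\Omega)}\|g\|_r .$$
So $\|e\|_{-r}\lesssim h^{r+2}\|\psi\|_{H^2(\Omega)}$. Apply Lemma 6.2 on $\Omega_h$ with $v=e-(\psi-v_0)\in\mathcal F_h$ and $w=e$. This gives $\|e\|_0\lesssim h^2\|\psi\|_{H^2(\Omega)}$, and (11) follows by interpolation.

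*Proof of (12).* Now let $e=e(\chi_0\psi)$ and $g=A^{-1}e$. Fix an integer $k\ge2(r+s+2)$. Choose smooth cut-offs $\zeta_0,\dots,\zeta_k$ which vanish near $\operatorname{supp}\chi_0$, equal one near $\operatorname{supp}(1-\chi)$, and satisfy $\zeta_i=1$ near $\operatorname{supp}\zeta_{i+1}$. We take $\rho$ and $h$ small compared with these neighbourhoods and the finitely many chosen below. We claim that
$$\|\zeta_{i+1}g\|_r^2\lesssim h\|\zeta_ig\|_r^2. \tag{17}$$

Write $\zeta=\zeta_{i+1}$. Let $U$ be a smooth neighbourhood of $\operatorname{supp}\nabla\zeta$, with closure in $\Omega$, on which $\zeta_i=1$.

Let $b_j$ be smooth functions with $\langle b_j,\phi_l\rangle=\delta_{jl}$. Each is $\beta_T$ times an affine function, for one element $T$ at the node $x_j$. Put $b=\sum_j\langle\zeta^2g,\phi_j\rangle b_j$. Since $g\perp\phi_j$,
$$\langle\zeta^2g,\phi_j\rangle=\big\langle(\zeta^2-\zeta(x_j)^2)g,\phi_j\big\rangle .$$
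So $b$ is supported within $O(h)$ of $\operatorname{supp}\nabla\zeta$, and its coefficients gain a factor $h$. Scaling and Lemma 6.1 give
$$\|b\|_r\lesssim h^{1-r}\|g\|_{L^2(U)}\lesssim h\|\zeta_ig\|_r .$$

The function $\zeta^2g-b$ is orthogonal to $\mathcal F_h$ and vanishes on $\operatorname{supp}\chi_0$. It is therefore orthogonal to $e=Ag$. Hence
$$\|\zeta g\|_r^2\lesssim\langle A(\zeta g),\zeta g\rangle=\langle Ag,b\rangle+\langle[A,\zeta]g,\zeta g\rangle .$$

The first term equals $\langle A(\zeta_ig),b\rangle$, because $A$ has range at most $\rho$. It is therefore $O(h\|\zeta_ig\|_r^2)$.

For the second, take $\chi'\in C_c^\infty(U)$ equal to one near $\operatorname{supp}\nabla\zeta$. The finite range gives $[A,\zeta]g=[A,\zeta](\chi'g)$, and the commutator has order $2r-1$. By Lemma 6.1,
$$\|[A,\zeta]g\|_{-r}\lesssim\|\chi'g\|_{r-1}\lesssim h\|\zeta_ig\|_r .$$
Since $\|\zeta g\|_r\lesssim\|\zeta_ig\|_r$, this proves (17). Iterating gives $\|\zeta_kg\|_r\lesssim h^{k/2}\|\psi\|_{-r}$.

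Let $O$ be the union of the elements which meet $\operatorname{supp}(1-\chi)$. On $O$, the function $e$ is piecewise linear and equals $A(\zeta_kg)$. Outside $O$, $(1-\chi)e$ vanishes. Lemma 6.2 with $v=e$ and $w=A(\zeta_kg)$ gives $\|(1-\chi)e\|_0\lesssim h^{k/2-r}\|\psi\|_{-r}$, which implies (12). ■

### 6.3 Proof of Proposition 4.3

(a) Choose $\varphi\in C_c^\infty(\omega)$ with $\partial_1^2\varphi\ge1$ on a closed ball in $\omega$. Put $\bar f=\mathcal L\chi_*C\mathcal L\varphi$. This is smooth and compactly supported, and $\langle\bar f,y\rangle=G(\varphi,y)$ by (15).

Let $x=\varphi-P\varphi$. By (2), the error in the mean of $X_\psi$ is $G(x,\psi)$. By (11) and (13),
$$\|x\|_G\le\|e(\varphi)\|_G\lesssim h^{r+2}.$$

Let $b=h^2\partial_1^2\sum_T\beta_T$, the sum running over the elements in the ball. Then $b\perp\mathcal F_h$ and $\langle b,\varphi\rangle\gtrsim h^2$. Also $\|b\|_\sigma\lesssim h^{-\sigma}$ for $\sigma\ge-2$.

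For small $\rho$, the function $\psi=Ab$ lies in $C_c^\infty(\omega)\subset\mathcal M$. It satisfies $\|\psi\|_K\lesssim h^{-r}$ and $[\psi]\lesssim h^{2-r}$. By (14),
$$G(\psi,x)=\langle b,x\rangle+O\big([\psi]\|x\|_G\big)=\langle b,\varphi\rangle+O(h^4)\gtrsim h^2 .$$
By (2) and (13), $\operatorname{Var}_hX_\psi\lesssim h^{-2r}$. The event that $X_\psi$ exceeds its true mean has probability $1/2$ under $\nu$. Its probability under $\nu_h$ therefore differs from $1/2$ by at least a constant times $h^{r+2}$.

(b) For $\psi\in C_c^\infty(\omega)$ we have $\|\psi\|_G=\|\Delta\psi\|_{-s}$. Comparing symbols gives
$$\|\psi\|_K^2-\|\psi\|_G^2\ge\kappa^2\|\psi\|_{-r-1}^2 .$$

Fix a nonzero bump $\vartheta$ and an integer $m\ge r/2$. Let $Y\subset C_c^\infty(\omega)$ be spanned by $2J$ disjointly supported translates of $(\Delta^m\vartheta)(\cdot/ch)$. These fit in $\omega$ for a small fixed $c$, because $J\asymp h^{-d}$.

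On $Y$, scaling and interpolation give $\|\psi\|_\sigma\lesssim h^{-\sigma}\|\psi\|_0$ for $\sigma\ge-2m$. Together with $\|\psi\|_0^2\le\|\psi\|_{-r-1}\|\psi\|_{r+1}$, this gives $\|\psi\|_{-r-1}\gtrsim h\|\psi\|_K$.

The space $Y\cap\ker P$ has dimension at least $J$. On it, (2) gives
$$\operatorname{Var}_hX_\psi=\|\psi\|_G^2\le(1-c'h^2)\|\psi\|_K^2$$
for some $c'>0$. Both means vanish, so (F1) gives $d_{TV}\gtrsim h^2\sqrt J\asymp h^{2-d/2}$. ■

### 6.4 Proof of Proposition 4.4

Liouville's identity reads $\mathcal L=\mathcal L_0+q$, where $q=\sqrt a\,\Delta\sqrt a$. Since $t=r$, the operator $R=q\mathcal L_0^{-1}$ maps $H^r(\Omega)$ into $H^{r+2}(\Omega)$. By (F3) it is Hilbert–Schmidt on $H^r(\Omega)$. The operator $I+R=\mathcal L\mathcal L_0^{-1}$ is injective, and hence invertible.

The completion $\mathcal X$ of $(H^1_0(\Omega),K)$ is the dual of $H^r(\Omega)$, and $\|\psi\|_G=\|(I+R')\psi\|_K$, where $R'$ is the transpose of $R$. So the two norms are equivalent, and $D(x,y)=K(Hx,y)$ for a self-adjoint Hilbert–Schmidt operator $H$ on $\mathcal X$. Write $\langle\bar f,\cdot\rangle=K(\bar\varphi,\cdot)$ with $\bar\varphi\in\mathcal X$.

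Let $P_K$ be the $K$-orthogonal projection onto $\mathcal F_h$, and take $e=(I-P_K)\psi$. Then $G(e,v)=D(e,v)$ for $v\in\mathcal F_h$. So (5) holds with $p(\psi)$ a multiple of $\|He\|_K+|K(\bar\varphi,e)|$. Lemma 3.1 with $\omega=\Omega$ gives
$$d_{TV}(\nu,\nu_h)\lesssim\|(I-P_K)H\|_{HS}+\|(I-P_K)\bar\varphi\|_K .$$
By (6), $P_K\to I$ strongly, so both terms tend to zero.

If $r=0$, then $H=R+R'+RR'$ maps $L^2(\Omega)$ into $H^2(\Omega)\cap H^1_0(\Omega)$. By (6) and (F3), the singular values of $(I-P_K)H$ are $O(\min(h^2,k^{-2/d}))$. The first term is therefore $O(h^{2-d/2})$. If $\bar f=0$ on $\partial\Omega$, the second is $O(h^2)$ by (6). ■
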